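# Zero-sum stochastic games support arbitrary learning dynamics below a critical exploration rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-sum matrix games, any positive amount of entropy-driven exploration makes learning converge. We prove that this fails in zero-sum stochastic games for every discount factor $\gamma\in(0,1)$, and we determine the required amount of exploration up to a constant factor. With rewards in $[0,1]$, entropy-regularized actor–critic learning converges exponentially in every such game if the exploration rate is at least $8\gamma/(1-\gamma)$. If the rate is at most $c\gamma/(1-\gamma)$, for an absolute constant $c>0$, two-action games can have stable limit cycles and open sets of chaotic trajectories. They can even reproduce any smooth flow, to any accuracy, on part of an attracting torus. These negative results also hold for regularized natural policy gradient. A single two-state Matching Pennies game has a stable cycle for every $\gamma$ and all sufficiently small positive exploration rates. Without exploration, the same game violates both Poincaré recurrence and convergence of time averages.

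**Keywords:** zero-sum stochastic games; exploration; natural policy gradient; limit cycles; chaos

## 1 Introduction

Two-player zero-sum games are the best understood setting for multi-agent reinforcement learning. In a matrix game with a unique, fully mixed equilibrium, replicator learning circles the equilibrium and its time average converges [3, 4]. An entropy bonus of any positive size damps this motion and makes the policies themselves converge [5–7]. This theory motivates regularized self-play in stochastic games [2], where the same update is applied in every state to the action values of the current policies [7, 8].

Geng et al. [1] derived the differential equation for this form of actor–critic learning. They proved that it preserves a weighted volume without exploration, and that exploration adds uniform damping. In simulations of a two-state Matching Pennies game, a modest exploration rate turned chaos into convergence. Their stability criterion is local, however. It leaves open whether exploration stabilizes zero-sum stochastic games globally, how much of it is needed, and what can happen when there is too little.

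We answer these three questions. The exploration rate that stabilizes all zero-sum games with rewards in $[0,1]$ has order $\gamma/(1-\gamma)$. Below this order, the zero-sum structure allows an approximate copy of every smooth flow, including chaotic ones. The guarantee for matrix games is therefore special to $\gamma=0$.

The negative results grow from one example with two states. The policies in each state form an oscillator, and continuation values couple the two oscillators. At a suitable phase difference, each supplies the energy that exploration removes from the other. The conservation law of [1] then forces the resulting cycle to be stable. Weakly coupled copies of this cycle have phases that can be made to follow any prescribed vector field.

## 2 Related Work

For zero-sum normal-form games, Leonardos, Piliouras and Spendlove [5] proved convergence at all positive exploration rates. Discrete-time guarantees appear in [6, 7]. Conservative chaos occurs without exploration [9], and replicator dynamics in general matrix games can approximate arbitrary flows [10]. Sun et al. [11] proved convergence in general static games under strong regularization and left stochastic games open.

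The convergence theorems we know for zero-sum stochastic games modify the learning rule. They update values slowly or in an outer loop [6, 12, 13], separate the agents' learning rates [14, 15], or rescale gradients in single-controller games [16]. The closest negative results concern other phenomena. Simultaneous greedy policy iteration can cycle [17], and Boltzmann value iteration can have several fixed points [18]. Cycles and chaos have also been observed numerically in temporal-difference learning [1, 19]. We know of no earlier proof of a stable cycle or chaotic attractor for the continuous-time regularized dynamics in a zero-sum stochastic game.

Several tools are borrowed. Replacing sigmoids by step functions follows the study of switching networks [20], and rescaling scores by elapsed time is related to [21]. Phase reduction and the design of oscillator couplings are established techniques [22–24]. We obtain polynomials by differentiating in network weights, as in [25]. The convergence proof uses a total-variance bound as in [26], with a norm suggested by small-data arguments for quadratic backward stochastic differential equations [27].

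## 3 Model

### 3.1 Environment

Two agents share a finite state set $\mathcal S$ and a finite action set $\mathcal A$. When they choose $a$ and $b$ in state $s$, agent 1 receives $R(s,a,b)$, agent 2 receives $-R(s,a,b)$, and the next state is drawn from $T(s,a,b,\cdot)$. The discount factor is $\gamma\in(0,1)$. We call the game *normalized* if $0\le R\le1$.

The policies $x_s=X^1(s,\cdot)$ and $y_s=X^2(s,\cdot)$ have full support and induce a transition matrix $\mathbf T$. In every game we construct, $\mathbf T$ is irreducible and aperiodic, as the derivation in [1] requires.

### 3.2 Learning algorithm

Let $\eta\ge0$ be the exploration rate and $H$ the Shannon entropy. The critic evaluates the current policies:

$$
Q_s(a,b)=R(s,a,b)+\gamma\sum_{s'}T(s,a,b,s')V(s'),\qquad
V(s)=x_s^\top Q_sy_s+\sigma\eta\,[H(x_s)-H(y_s)].\tag{1}
$$

The *ordinary critic*, $\sigma=0$, is that of [1]. The *soft critic*, $\sigma=1$, evaluates the regularized game of [6, 15]. With $Q^1(s,\cdot)=Q_sy_s$ and $Q^2(s,\cdot)=-Q_s^\top x_s$, the actors update by

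$$
X^i_{t+1}(s,a)\propto X^i_t(s,a)^{1-\alpha\eta}\exp\big(\alpha Q^i(s,a)\big).\tag{2}
$$

Up to the parametrization of the step size $\alpha$, this is magnetic mirror descent with a uniform magnet [7] when $\sigma=0$. It is entropy-regularized natural policy gradient when $\sigma=1$.

Let $z$ collect the log ratios of action probabilities against a reference action, and let $D$ collect the corresponding differences of $Q^i$. The learning dynamics are the limit of Eq. (2) as $\alpha\to0$:

$$
\dot z=D(z)-\eta z.\tag{3}
$$

Write $D_0$ for $D$ under the ordinary critic. We use three facts from [1, Appendix A.2, Proposition A1, Theorem 1]. The field $D_0$ is bounded and globally Lipschitz. For $\sigma=0$ and $\eta>0$, Eq. (3) has a rest point. Finally,

$$
\operatorname{div}(wD_0)=0,\qquad w=\det(I-\gamma\mathbf T).\tag{4}
$$

Adding the same number to all rewards leaves $D$ unchanged, even if that number depends on the policies. Multiplying $R$ and $\eta$ by the same positive constant only rescales time.

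## 4 Results

### 4.1 Convergence under strong exploration

We first give a sufficient exploration rate that does not depend on the numbers of states and actions.

**Theorem 1.** *Consider a normalized game with the ordinary critic and $\eta\ge8\gamma/(1-\gamma)$. Then Eq. (3) has a unique rest point $(x^*,y^*)$. From every initial policy, $K_t(s)=\mathrm{KL}(x_s^*\|x_s)+\mathrm{KL}(y_s^*\|y_s)$ satisfies*

$$
\max_sK_t(s)\le\frac{e^{-\eta t/2}}{1-\gamma}\max_sK_0(s).
$$

The proof is in Appendix A.1. The sufficient rate vanishes as $\gamma\to0$, in agreement with the theory for matrix games.

### 4.2 Stable oscillations under weak exploration

Let $\mathcal G$ be the game with states $\{1,2\}$, actions $\{+1,-1\}$, and

$$
\begin{gathered}
R(s,a,b)=(a-m_s)b,\qquad T(s,a,b,1)=\tfrac12+\mu k_s(a-m_s),\\
(m_1,m_2)=(\tfrac13,0),\qquad (k_1,k_2)=(16,-36).
\end{gathered}\tag{5}
$$

For $0<\mu\le1/144$, all transition probabilities lie in $[1/4,3/4]$. As in the example of [1], each state is a Matching Pennies game, here biased in state 1, and agent 1 alone controls the transitions.

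Both stage games have value zero and unique optimal strategies. By Shapley's equation [2], $\mathcal G$ has a unique stationary Nash equilibrium. It is fully mixed, with mean actions $m_s$ and $0$.

**Theorem 2.** *There are absolute constants $\mu\in(0,1/144]$ and $c_0\in(0,1)$ with the following property. For either critic, every $\gamma\in(0,1)$ and every $0<\eta\le c_0\gamma$, the learning dynamics in $\mathcal G$ have an exponentially stable limit cycle. In each period, every action probability rises above $0.99$ and falls below $0.01$.*

We fix this $\mu$ from now on. Section 5.1 describes the cycle, and Appendices A.2 and A.3 give the proof.

### 4.3 Arbitrary dynamics under weak exploration

Our main result shows that cycles are only the simplest possibility, and that Theorem 1 has the correct order for all $\gamma$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for either critic, every $\gamma\in(0,1)$ and every $0<\eta\le c\gamma/(1-\gamma)$.*

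*(a) Some normalized game with two actions and at most four states has an exponentially stable limit cycle.*

*(b) Let $F$ be a smooth vector field on the closed unit ball $\mathbb B\subset\mathbb R^n$, let $r\ge1$ be an integer, and let $\omega>0$. Some normalized two-action game has an exponentially attracting invariant torus of dimension $n+1$. Part of this torus carries coordinates $(\chi,\theta)\in\mathbb B\times\mathbb R/t_*\mathbb Z$ in which the learning dynamics are*

$$
\dot\chi=\rho\,[F(\chi)+f(\chi,\theta)],\qquad\dot\theta=1,\qquad\|f\|_{C^r}<\omega,\tag{6}
$$

*for some $\rho,t_*>0$. A neighborhood of the torus has a $C^1$ retraction onto it that commutes with the forward flow.*

*If $\eta\le c\gamma$, the games can be chosen so that agent 1 alone controls the transitions.*

**Corollary 1.** *For every $\sigma,\gamma,\eta$ as in Theorem 3, some normalized two-action game has a nonempty open set of initial policies whose trajectories all have a positive maximal Lyapunov exponent.*

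The proofs are in Appendices A.4 and A.5. Let $\eta_c(\gamma)$ be the infimum of the rates above which every trajectory converges in every normalized zero-sum game with the ordinary critic. Theorems 1 and 3 give

$$
\frac{c\,\gamma}{1-\gamma}\le\eta_c(\gamma)\le\frac{8\gamma}{1-\gamma}\qquad\text{for all }\gamma\in(0,1).\tag{7}
$$

### 4.4 Persistence under vanishing exploration

In practice, exploration is annealed and updates contain errors. Both effects are covered by

$$
\dot z=D_0(z)-\eta(t)z+e(t),\tag{8}
$$

with measurable $\eta(t)$ and $e(t)$.

**Theorem 4.** *For every $\gamma\in(0,1)$, there are $\eta_1>0$ and a nonempty open set $\mathcal U$ of policies in $\mathcal G$ with the following properties.*

*(a) If $0\le\eta(t)\le\eta_1$ and $|e(t)|\le\eta_1$, then along every solution of Eq. (8) starting in $\mathcal U$, each action probability is above $0.99$ and below $0.01$ at arbitrarily late times.*

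*(b) If $\eta\equiv0$ and $e\equiv0$, then along these solutions $|z(t)|$ grows linearly and the time-averaged policy does not converge.*

The proof is in Appendix A.6. By part (b), the recurrence and time-average theorems for matrix games [3, 4] do not extend to any positive discount factor, although weighted volume is conserved and the equilibrium is unique and fully mixed.

## 5 Examples

### 5.1 Two-state Matching Pennies

In $\mathcal G$, write the agents' log ratios in state $s$ as $2p_s$ and $2q_s$. Their mean actions are $u_s=\tanh p_s$ and $v_s=\tanh q_s$. With $\varepsilon=\mu\gamma$ and $\Delta=V(1)-V(2)$, Eq. (3) becomes

$$
\dot p_s=v_s+\varepsilon k_s\Delta-\eta p_s,\qquad\dot q_s=-(u_s-m_s)-\eta q_s.\tag{9}
$$

Subtracting the two Bellman equations gives

$$
\Delta=\frac{(u_1-\frac13)v_1-u_2v_2+\sigma\eta\,[H(x_1)-H(y_1)-H(x_2)+H(y_2)]}{1-16\varepsilon(u_1-\frac13)-36\varepsilon u_2}.\tag{10}
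$$

The denominator equals $w/(1-\gamma)$.

Set $\Lambda=\varepsilon/\eta$, $(p,q)=\Lambda(\xi,\zeta)$ and $t=\Lambda\tau$. With primes denoting $d/d\tau$,

$$
\xi_s'=v_s+\varepsilon(k_s\Delta-\xi_s),\qquad\zeta_s'=-(u_s-m_s)-\varepsilon\zeta_s,\tag{11}
$$

where $u_s=\tanh\Lambda\xi_s$ and $v_s=\tanh\Lambda\zeta_s$. We treat $\varepsilon$ and $\Lambda$ as independent parameters, with $\eta=\varepsilon/\Lambda$ in Eq. (10). At $\Lambda=\infty$, the hyperbolic tangents become signs and the entropy term vanishes.

The energy $E_s=\Lambda^{-1}\log(4\cosh\Lambda\xi_s\cosh\Lambda\zeta_s)-m_s\xi_s$ satisfies

$$
E_s'=\varepsilon\big[k_s(u_s-m_s)\Delta-(u_s-m_s)\xi_s-v_s\zeta_s\big].\tag{12}
$$

At $\Lambda=\infty$, we have $E_s=|\xi_s|-m_s\xi_s+|\zeta_s|$, and the last two terms in the bracket sum to $-E_s$.

At $(\varepsilon,\Lambda)=(0,\infty)$, the solution starting from $(\xi_1,\zeta_1,\xi_2,\zeta_2)=(0,\frac{16}3,-5,1)$ has period $24$. We call it the *reference orbit*. Exactly one sign changes at a time:

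| $\tau$ | 0–5 | 5–8 | 8–11 | 11–16 | 16–17 | 17–20 | 20–23 | 23–24 |
|---|---|---|---|---|---|---|---|---|
| $u_1$ | + | + | + | + | − | − | − | − |
| $v_1$ | + | + | − | − | − | − | + | + |
| $u_2$ | − | + | + | + | + | − | − | − |
| $v_2$ | + | + | + | − | − | − | − | + |
| $3\Delta$ | 5 | −1 | −5 | 1 | 7 | 1 | −7 | −1 |

The table gives $\int(u_1-\frac13)\Delta\,d\tau=8$ and $\int u_2\Delta\,d\tau=-4$. To first order, value feedback therefore supplies energies $128\varepsilon$ and $144\varepsilon$ per period. Since $E_1=16/3$ and $E_2=6$, these are exactly the amounts $24\varepsilon E_s$ that exploration removes.

### 5.2 Discrete updates and uniform initial policies

Fix $\gamma$ and a small constant $\eta$. In log-ratio coordinates, Eq. (2) reads $z_{t+1}=z_t+\alpha[D(z_t)-\eta z_t]$. Both $D$ and $\eta z_t$ stay bounded, $D-D_0=O(\eta)$, and $D_0$ is Lipschitz. The linear interpolation of the iterates therefore solves Eq. (8) with $e=O(\alpha+\eta)$.

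The same holds for optimistic and extragradient updates, which change the bracket by $O(\alpha)$. By Theorem 4, all these methods fail to converge from $\mathcal U$ when $\alpha$ and $\eta$ are small.

Uniform initialization does not avoid the problem. Choose $z^0\in\mathcal U$ whose action probabilities are rational with common denominator $M$. Give each agent $M$ actions in each state, all copies of $+1$ or $-1$, in the proportions prescribed by $z^0$. Starting from the uniform policy, copies keep equal probabilities. The log ratios of the total probabilities start at $z^0$ and satisfy

$$
\dot z=D_0(z)-\eta(z-z^0)+O(\sigma\eta\log M).
$$

This is Eq. (8) with $e=O(\eta)$. In this two-state game, learning from the uniform policy fails to converge for all sufficiently small $\eta\ge0$.

## 6 Discussion

In a zero-sum matrix game, the agents' gains and losses cancel in the energy balance, so any damping wins. In a stochastic game, this cancellation still holds within each state, but continuation values let one state drive another. The critic transmits the oscillation because it tracks the current policies accurately. This helps explain why existing guarantees slow down the critic or otherwise alter the update [12–16].

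The results have limits. The constants $\mu$ and $c$ come from perturbation arguments, and we have not computed them. Theorem 1 covers only the ordinary critic. The games in Theorem 3(b) can have many states, and the speed $\rho$, hence our bound on the Lyapunov exponent, can be very small. We do not analyze sampling noise. Equation (7) is a worst-case statement and is consistent with the convergence observed in [1]. Characterizing the individual games that every positive exploration rate stabilizes remains open.

## Appendix A Results

### A.1 Convergence under strong exploration

Let $\sigma=0$ and $h=1/(1-\gamma)$. Fix a rest point and mark its quantities by stars. Put $\pi_s=x_s\otimes y_s$, so that $K(s)=\mathrm{KL}(\pi_s^*\|\pi_s)$, and define

$$
G=(I-\gamma\mathbf T^*)^{-1},\qquad\mathcal K=\|GK\|,\qquad W=V-V^*,\qquad\nu=\mathbf T^*W^2-(\mathbf T^*W)^2.
$$

Norms are maximum norms, products of vectors are entrywise, and $\operatorname{Var}$ is taken under $\pi_s^*$. The matrix $U_s=Q_s-Q_s^*$ is $\gamma$ times the conditional expectation of $W(s')$ given the actions. Hence $\operatorname{Var}U_s\le\gamma^2\nu(s)$.

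**Lemma A1.** *In a normalized game, every policy profile satisfies $\|G\nu\|\le27h^2\mathcal K$.*

*Proof.* Start in $s$ and stop after each round with probability $1-\gamma$. The last reward has expectation $V(s)/h$. The KL divergence of the stopped trajectory under $\pi^*$ relative to that under $\pi$ is $(GK)(s)$. Pinsker's inequality gives

$$
\|W\|\le h\min\{1,\sqrt{\mathcal K/2}\}.\tag{A1}
$$

Let $S=\|G\nu\|$ and $e=W-\gamma\mathbf T^*W$, so that $e(s)=\langle\pi_s-\pi_s^*,Q_s\rangle$. Then

$$
\gamma^2\nu=\gamma^2\mathbf T^*W^2-(W-e)^2\le-(I-\gamma\mathbf T^*)W^2+2We.
$$

Applying $G$ gives $\gamma^2S\le2\|W\|\,\|G|e|\|$. The identity $G\nu=\nu+\gamma\mathbf T^*\nu+(\gamma\mathbf T^*)^2G\nu$ then yields

$$
S\le2\|W\|^2+2\|W\|\,\|G|e|\|.\tag{A2}
$$

To bound $e$, center $Q_s$ under $\pi_s^*$ and write

$$
\pi_s-\pi_s^*=(\sqrt{\pi_s}-\sqrt{\pi_s^*})^2+2\sqrt{\pi_s^*}\,(\sqrt{\pi_s}-\sqrt{\pi_s^*}).
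$$

Since $\sum(\sqrt{\pi_s}-\sqrt{\pi_s^*})^2\le K(s)$ and $0\le Q_s\le h$, the Cauchy–Schwarz inequality gives

$$
|e(s)|\le hK(s)+2\sqrt{K(s)}\,\Big(\sqrt{\operatorname{Var}Q_s^*}+\sqrt{\nu(s)}\Big).
$$

Now $Q_s^*=(1-\gamma)(hR)+\gamma TV^*$, so convexity of the square gives $\operatorname{Var}Q^*\le h-(I-\gamma\mathbf T^*)(V^*)^2$. Thus $G\operatorname{Var}Q^*\le h^2$. Applying Cauchy–Schwarz to each row of $G$,

$$
\|G|e|\|\le h\mathcal K+2\sqrt{\mathcal K}\,(h+\sqrt S).
$$

Together with Eqs. (A1) and (A2), this gives $S\le(3+2\sqrt2)h^2\mathcal K+4h\sqrt{\mathcal KS}$. Therefore $S\le(2+\sqrt{10})^2h^2\mathcal K\le27h^2\mathcal K$. ∎

*Proof of Theorem 1.* Fix a state and omit its index. The vector $Q^*y^*-\eta\log x^*$ is constant across actions, so

$$
\frac d{dt}\mathrm{KL}(x^*\|x)=\big\langle x-x^*,\;Qy-Q^*y^*-\eta\log(x/x^*)\big\rangle.
$$

Add the corresponding identity for $y$. The terms $\pm(x-x^*)^\top Q(y-y^*)$ cancel, leaving

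$$
\dot K=-\eta K+\big[\langle x-x^*,f_1\rangle-\eta\,\mathrm{KL}(x\|x^*)\big]+\big[\langle y-y^*,f_2\rangle-\eta\,\mathrm{KL}(y\|y^*)\big],
$$

where $f_1=Uy^*$ and $f_2=-U^\top x^*$.

By the Gibbs variational inequality, the $i$th bracket is at most $\eta\log\mathbb E\,e^{(f_i-\mathbb Ef_i)/\eta}$, with expectations under $\pi^*$. We have $|f_i-\mathbb Ef_i|\le2\gamma h\le\eta$, and $e^t\le1+t+t^2$ for $|t|\le1$. The bracket is therefore at most $\operatorname{Var}(f_i)/\eta$.

The centered functions $f_1(a)$ and $-f_2(b)$ are projections of $U$ onto orthogonal subspaces of $L^2(\pi^*)$. Their variances sum to at most $\operatorname{Var}U$, so

$$
\dot K\le-\eta K+\gamma^2\nu/\eta.
$$

Apply $G$ and Lemma A1. The right derivative of $\mathcal K$ is at most $-\eta\mathcal K+27\gamma^2h^2\mathcal K/\eta\le-\eta\mathcal K/2$. The stated bound follows from $\|K\|\le\mathcal K\le h\|K\|$, and it implies uniqueness. ∎

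### A.2 The limit of nearly pure policies

Let $\mathcal R_\varepsilon^\Lambda$ be the return map of Eq. (11) to the section $\xi_1=0$ after one full turn near the reference orbit.

**Lemma A2.** *For small $|\varepsilon|$ and large $\Lambda\le\infty$, the map $\mathcal R^\Lambda_\varepsilon$ is defined and smooth on a fixed neighborhood of the reference starting point. As $\Lambda\to\infty$, it converges to $\mathcal R^\infty_\varepsilon$ in $C^2$, jointly in the point and $\varepsilon$. Trajectories and return times converge uniformly.*

*The uniform convergence also holds if $\Lambda$ varies with time and an error is added to Eq. (11), provided that $\inf\Lambda\to\infty$ and the error tends uniformly to zero.*

*Proof.* Cut the reference orbit into short crossing arcs, on which one coordinate is near zero and the other three are bounded away from zero, and the arcs between them. Near an arc of the second kind, the vector field converges with all derivatives. So does the transition map between its end sections.

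On a crossing arc, the small coordinate has speed at least $1/2$. Indeed, up to $O(\varepsilon)$, the velocity of $\xi_s$ is determined by $\zeta_s$, and that of $\zeta_s$ by $\xi_s$. Take the small coordinate as the independent variable, with the other three coordinates and $\tau$ as unknowns.

The only unsaturated hyperbolic tangent, and its entropy, now depend on the independent variable alone. Hence the right-hand side and each of its derivatives in the unknowns and $\varepsilon$ are bounded uniformly in $\Lambda$. They converge uniformly outside every neighborhood of the crossing, so their maximal errors tend to zero in $L^1$ of the independent variable.

Gronwall's inequality, applied to the equation and its first two variational equations, gives $C^2$ convergence of the transition map. Composing the finitely many maps proves the first claim. The second needs only Gronwall's inequality for the equation itself, whose error still tends to zero in $L^1$. ∎

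### A.3 Stable oscillations under weak exploration

*Proof of Theorem 2.* Throughout, $o(1)$ refers to $(\varepsilon,1/\Lambda)\to(0,0)$, with no relation between the two parameters.

**Existence.** On the section, use the coordinates

$$
L=\tfrac92E_1,\qquad\delta=-\xi_2,\qquad d=4E_2-\tfrac92E_1.
$$

As $\Lambda\to\infty$, they converge smoothly to linear coordinates, in which the reference point is $(24,5,0)$. By Eq. (12), both energies are conserved at $\varepsilon=0$ for every $\Lambda$. The return map therefore has the form

$$
(L,\delta,d)\mapsto(L+\varepsilon g_1,\;\delta+g_2,\;d+\varepsilon g_3).\tag{A3}
$$

By Lemma A2, $g=(g_1,g_2,g_3)$ converges in $C^1$ to its value $g^0$ at $(\varepsilon,\Lambda)=(0,\infty)$.

In this limit the two states oscillate independently, with periods $L$ and $L+d$. The coordinate $\xi_2$ first crosses zero upward at time $\delta$. Thus $g_2^0=d$.

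Now let $d=0$, with $(L,\delta)$ near $(24,5)$. Then $\xi_1>0$ on $(0,2L/3)$ and $\xi_2>0$ on $(\delta,\delta+L/2)$. Put $A_s=|\xi_s|-m_s\xi_s$, so that $\Delta=A_1'-A_2'$. Each self-interaction vanishes, because $\oint(u_s-m_s)\,dA_s=\oint(u_s-m_s)^2d\xi_s=0$. Hence

$$
\int_0^L(u_1-\tfrac13)\Delta\,d\tau=-2\big[A_2(\tfrac{2L}3)-A_2(0)\big]=-2\big[(\delta-\tfrac L6)-\delta\big]=\tfrac L3,
$$

$$
\int_0^Lu_2\Delta\,d\tau=2\big[A_1(\delta+\tfrac L2)-A_1(\delta)\big]=2\big[\tfrac43(\delta-\tfrac L6)-\tfrac23\delta\big]=\tfrac43(\delta-\tfrac L3).
$$

By Eq. (12), the first-order increments of $\frac92E_1$ and $4E_2$ are $\varepsilon(24L-L^2)$ and $\varepsilon(64L-192\delta-L^2)$. On $d=0$ we therefore have

$$
g_1^0=24L-L^2,\qquad g_3^0=40L-192\delta.
$$

So $g^0$ vanishes at $(24,5,0)$, where its Jacobian is

$$
\begin{pmatrix}-24&0&*\\0&0&1\\40&-192&*\end{pmatrix}.\tag{A4}
$$

The determinant is $-24\cdot192$, whatever the starred entries are. This nondegenerate zero persists and gives a periodic orbit of Eq. (11) with period $24+o(1)$.

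**Stability.** Let $\varepsilon>0$ and $\Lambda<\infty$, and write $I+N$ for the Jacobian of the return map at its fixed point. By Eqs. (A3) and (A4), the characteristic polynomial $\lambda^3-e_1\lambda^2+e_2\lambda-e_3$ of $N$ has

$$
e_2=(192+o(1))\,\varepsilon,\qquad e_3=-(24\cdot192+o(1))\,\varepsilon^2.
$$

The conservation law supplies the remaining information. Equation (4) says that $\operatorname{div}D_0=-D_0\cdot\nabla\log w$. By Eq. (10), $D-D_0$ and its first derivatives are $O(\varepsilon\eta)$. Also, $\nabla\log w$ and $z\cdot\nabla\log w$ are $O(\varepsilon)$, because $p\operatorname{sech}^2p$ is bounded. Along solutions of Eq. (3),

$$
\operatorname{div}(D-\eta z)=-\frac d{dt}\log w-4\eta+O(\varepsilon\eta).
$$

The period in the original time is $\Lambda(24+o(1))$, and $\eta\Lambda=\varepsilon$. Liouville's formula gives

$$
1+e_1+e_2+e_3=\det(I+N)=1-(96+o(1))\,\varepsilon.\tag{A5}
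$$

In particular, $e_1=O(\varepsilon)$. Substituting $\lambda=\varepsilon\lambda'$ into the polynomial and dividing by $\varepsilon^2$ shows that there is a real root $\lambda_0=-(24+o(1))\varepsilon$. The other two roots have sum $O(\varepsilon)$ and product $(192+o(1))\varepsilon$, so they are complex conjugates. By Eq. (A5),

$$
|1+\lambda_\pm|^2=\frac{\det(I+N)}{1+\lambda_0}=1-(72+o(1))\,\varepsilon.
$$

Thus there are absolute constants $\varepsilon_0\le1/144$ and $\Lambda_0\ge1$ such that the spectral radius of $I+N$ is at most $1-\varepsilon$ whenever $0<\varepsilon\le\varepsilon_0$ and $\Lambda\ge\Lambda_0$. By Lemma A2, this bound passes to $\Lambda=\infty$.

Take $\mu=\varepsilon_0$ and $c_0=\mu/\Lambda_0$. The cycle is close to the reference orbit, so each coordinate of $(\xi,\zeta)$ rises above $3$ and falls below $-3$. This gives the stated action probabilities. ∎

The next construction needs two further properties of this cycle. Let $t_*$ be its period and $\phi\in\mathbb R/t_*\mathbb Z$ its asymptotic phase, a smooth function near the cycle with $\dot\phi=1$. Adding the reward $\lambda a$ in state $s$ changes the vector field (9) by $\lambda B_s$, for some analytic field $B_s$.

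**Lemma A3.** *For suitable $\varepsilon_0$ and $\Lambda_0$, the function $\Delta$ has minimal period $t_*$ along the cycle. Moreover, for some state $s_*$, the response $Z=\nabla\phi\cdot B_{s_*}$ is not identically zero on the cycle. Both functions are analytic in the phase.*

*Proof.* Near a switching time, only one mean action is unsaturated, and $\Delta$ is affine in it up to $o(1)$. So $\Delta$ lies within $o(1)$ of the interval between its two adjacent values in the table. The set $\{\Delta>2\}$ is therefore nonempty and contained in $15<\tau<18$. A shorter period would make this set invariant under a shift by between a third and a half of the full period, which is impossible.

The fields $B_1,B_2$ have no $q$-components, and their $p$-components form a matrix $I+O(\varepsilon)$. If both responses vanished, then $\partial_p\phi$ would vanish on the cycle. Since $\nabla\phi$ solves the adjoint variational equation, Eq. (9) would give

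$$
0=\frac d{dt}\partial_{p_s}\phi=(1-u_s^2)\,\partial_{q_s}\phi.
$$

Then $\nabla\phi=0$, contradicting $\dot\phi=1$. Analyticity holds because the cycle and $\nabla\phi$ solve analytic differential equations. ∎

### A.4 Arbitrary dynamics under weak exploration

We use the following case of the invariant manifold theorem [28–30]. Suppose that a smooth flow acts by translations on an invariant torus, and that its linearization contracts the normal directions exponentially. For each finite $k$, every sufficiently small smooth perturbation has an exponentially attracting invariant $C^k$ torus. This torus tends to the original one in $C^k$ as the perturbation vanishes. Its stable fibers define a $C^1$ retraction that commutes with the forward flow.

We first assume $\eta\le c_0\bar\gamma$, where $\bar\gamma=\gamma/2$, and allow rewards in $[-\frac43,\frac43]$. The cycle and the functions $\Delta$ and $Z$ refer to $\mathcal G$ with discount factor $\bar\gamma$.

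**The game.** Take copies $j=0,\dots,n$ of $\mathcal G$, and call their transition kernel $T_0$. Add finitely many *sensor* states. A sensor has parameters $|\beta|<1$ and $|\ell_j|<\bar\gamma/(2n+2)$, for $j=0,\dots,n$. Its reward is $\eta\beta a$. Under $T_0$, it leads to states 1 and 2 of copy $j$ with respective probabilities

$$
\frac1{2n+2}\pm\frac{a\ell_j}{\bar\gamma}.
$$

One sensor, called $o$, has all parameters zero.

The actual kernel is the average of $T_0$ and the uniform distribution on all states, with one change. In state $s_*$ of each copy $j\ge1$, and for each sensor $l$, we move the signed probability $\rho a\lambda_{jl}/\gamma$ from $o$ to $l$. The real weights $\lambda_{jl}$ are chosen below. Once they are fixed, all transition probabilities are positive for small $\rho$.

The uniform part adds the same number to every action value. Copy $j$ therefore follows Eq. (9) with discount factor $\bar\gamma$ and the additional field $\rho Y_jB_{s_*}$, where

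$$
Y_0=0,\qquad Y_j=\sum_l\lambda_{jl}\,[V(l)-V(o)].
$$

If $\Delta_j$ is the value difference in copy $j$, a sensor follows

$$
\dot p=\eta\beta+\sum_j\ell_j\Delta_j-\eta p,\qquad\dot q=-\eta q.
$$

**The torus.** Let $P$ be the periodic solution of $P'+\eta P=\Delta$, where primes now denote derivatives in the phase. By Lemma A3, $P$ is analytic and has minimal period $t_*$.

At $\rho=0$, put each copy on its cycle with phase $\phi_j$, and put each sensor at

$$
p=\beta+\sum_j\ell_jP(\phi_j),\qquad q=0.
$$

These points form an invariant torus with $\dot\phi_j=1$. The normal linearization is block triangular with exponentially contracting diagonal blocks, so the invariant manifold theorem applies.

Let $C(p)=\log\cosh p$ and $\partial=\sum_j\partial_{\phi_j}$. The policy with mean action $\tanh p$ has entropy $\log2+C(p)-p\tanh p$. On this torus, a sensor's value relative to $o$ is therefore

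$$
Y_{\beta,\ell}=(\partial p+\eta p)\tanh p+\sigma\eta\,[C(p)-p\tanh p]=\partial[C(p)]+\eta C_\sigma(p),\tag{A6}
$$

where $C_0(p)=p\tanh p$ and $C_1=C$.

**Lemma A4.** *The closed linear span of the functions $Y_{\beta,\ell}$ in $C^r$ contains $(\partial+\eta)\,\Phi(P(\phi_0),\dots,P(\phi_n))$ for every smooth $\Phi:\mathbb R^{n+1}\to\mathbb R$.*

*Proof.* The closed span contains all derivatives of Eq. (A6) with respect to $\ell$ at $\ell=0$. For each monomial $M$ of degree $k$ in the $P(\phi_j)$, it therefore contains

$$
C^{(k)}(\beta)\,\partial M+\eta\,C_\sigma^{(k)}(\beta)\,M,\qquad|\beta|<1.
$$

If $\sigma=1$, choosing $C^{(k)}(\beta)\ne0$ gives $(\partial+\eta)M$.

If $\sigma=0$, the functions $C^{(k)}$ and $C_0^{(k)}$ are linearly independent. Indeed, the $i$th Taylor coefficient of $C_0$ is $i$ times that of $C$, and infinitely many of these coefficients are nonzero. The span then contains both $\partial M$ and $M$.

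This proves the claim for polynomials $\Phi$, which are dense in $C^{r+1}$ on a cube. ∎

Use the coordinates $\theta=\phi_0$ and $\psi_j=\phi_j-\phi_0$, in which $\partial=\partial_\theta$. Evaluating $Y_j$ on the torus at $\rho=0$, define

$$
\Gamma_j(\psi)=\frac1{t_*}\int_0^{t_*}Z(\theta+\psi_j)\,Y_j(\psi,\theta)\,d\theta.
$$

**Lemma A5.** *There is a closed ball in $\psi$-space on which every smooth vector field can be approximated in $C^r$ by $\Gamma$, through the choice of sensors and weights.*

*Proof.* Put $\tilde Z=\eta Z-Z'$. This analytic function is not identically zero, since $Z$ is periodic and not identically zero. Define

$$
\Pi(\psi,\theta)=\big(P(\theta),P(\theta+\psi_1),\dots,P(\theta+\psi_n)\big).
$$

By Lemma A4 and integration by parts, $\Gamma_j$ can approximate

$$
\frac1{t_*}\int_0^{t_*}\tilde Z(\theta+\psi_j)\,\Phi_j(\Pi(\psi,\theta))\,d\theta\tag{A7}
$$

for arbitrary smooth functions $\Phi_j$.

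Choose $\theta^*$ with $P'(\theta^*)\ne0$. Only finitely many $\theta\ne\theta^*$ satisfy $P(\theta)=P(\theta^*)$. For each of them, the analytic function $P(\theta+\cdot)-P(\theta^*+\cdot)$ is not identically zero, by minimality of the period. Choose a number $\bar\psi$ at which none of these functions vanishes and for which $(P'\tilde Z)(\theta^*+\bar\psi)\ne0$. Set $\psi^*=(\bar\psi,\dots,\bar\psi)$.

Then $\Pi$ is a diffeomorphism on a product neighborhood $O\times J$ of $(\psi^*,\theta^*)$, on which every $\tilde Z(\theta+\psi_j)$ is nonzero. Moreover, the curve $\Pi(\psi^*,\cdot)$ passes through $\Pi(\psi^*,\theta^*)$ only once. By compactness, we can shrink $O$ and find an interval $J'\subset J$ around $\theta^*$ such that $\Pi(O\times J')$ is disjoint from $\Pi(O\times J^c)$.

It follows that every smooth function compactly supported in $O\times J'$ equals $\Phi\circ\Pi$ on $O\times\mathbb R/t_*\mathbb Z$, for some smooth $\Phi$. Apply this to

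$$
t_*\,b(\theta)\,\hat F_j(\psi)\big/\tilde Z(\theta+\psi_j),
$$

where $b$ is a bump function in $J'$ with integral one and $\hat F$ is any smooth field compactly supported in $O$. Then Eq. (A7) equals $\hat F_j(\psi)$ on $O$. Any closed ball inside $O$ has the required property. ∎

*Proof of Theorem 3.* Identify the ball of Lemma A5 with $\mathbb B$ by an affine map, and transport $F$ to it. Fix sensors and weights for which $\Gamma$ is as close to this field as required. For small $\rho>0$, the torus persists as a graph over the phases. On it,

$$
\dot\theta=1,\qquad\dot\psi_j=\rho\,[Z(\theta+\psi_j)Y_j(\psi,\theta)+o(1)],
$$

where $o(1)$ now tends to zero in $C^r$ as $\rho\to0$. The change of variables

$$
\tilde\psi_j=\psi_j-\rho\int_0^\theta\big[Z(\vartheta+\psi_j)Y_j(\psi,\vartheta)-\Gamma_j(\psi)\big]\,d\vartheta
$$

is periodic in $\theta$ and gives $d\tilde\psi/dt=\rho[\Gamma(\tilde\psi)+o(1)]$. This is Eq. (6).

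Replacing $R$ by $\frac12+\frac13R$ puts all rewards in $(0,1)$ and divides the exploration rate by three. Together with Theorem 2, this proves (a) and (b) for $\eta\le c_1\gamma$, where $c_1=c_0/6$. Only agent 1 affects the transitions in these games. Setting $c=c_1/12$ settles the cases $\gamma\le1/2$ and $\eta\le c\gamma$.

For $\gamma>1/2$, put $\kappa=\gamma/[2(1-\gamma^2)]$. Then $\eta/\kappa\le2c(1+\gamma)\le c_1\gamma/2$. Take the game $(R,T)$ just constructed for discount factor $\gamma/2$ and exploration rate $\eta/\kappa$, and modify it as follows.

- Add states $\oplus$ and $\ominus$ with rewards $1$ and $0$. Each repeats with probability $\gamma$ and otherwise leads to one fixed old state.
- Give every old state reward zero. From it, follow $T$ with probability $1/2$, move to $\oplus$ with probability $R/2$, and move to $\ominus$ with probability $(1-R)/2$.

The log ratios in the new states obey $\dot z=-\eta z$. Where they vanish, $V(\oplus)-V(\ominus)=1/(1-\gamma^2)$. The action values in the old states are then

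$$
Q=\kappa R+\tfrac\gamma2TV+\tfrac\gamma2V(\ominus).
$$

On this invariant subspace, the dynamics are those of the old game with time rescaled by $\kappa$. The added directions contract at a rate independent of $\rho$. The cycle therefore remains exponentially stable, and the invariant manifold theorem still applies to the torus. ∎

### A.5 Proof of Corollary 1

Choose $F$ with a hyperbolic attractor that has a nonzero unstable bundle. For example, embed the suspension of a hyperbolic toral automorphism in the interior of $\mathbb B$, for large $n$, and add contraction in the normal directions.

By the cone criterion [31], there are a compact neighborhood $\mathcal N$ of the attractor, a continuous cone field, and a time $t_0$ with the following properties. The time-$t_0$ map sends $\mathcal N$ into its interior. Its derivative maps cones strictly into cones and stretches their vectors by a factor greater than two.

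These conditions are open in $C^1$. For small $\omega$, they hold for every evolution map of Eq. (6) over a time $t_0/\rho$, whatever the initial $\theta$. Hence cone vectors over $\mathcal N$ grow at exponential rate at least $\rho\log2/t_0$.

Near the torus, the retraction is a submersion with bounded derivative, and it commutes with the flow. Every nearby point that it maps into $\operatorname{int}\mathcal N\times\mathbb R/t_*\mathbb Z$ therefore has a tangent vector growing at least this fast. These points form a nonempty open set. ∎

### A.6 Proof of Theorem 4

Fix $\gamma$, and hence $\varepsilon$. Define $\Lambda(t)$ by

$$
\dot\Lambda=\varepsilon-\eta(t)\Lambda,\qquad\Lambda(0)=\varepsilon/\eta_1.
$$

Then $\varepsilon/\eta_1\le\Lambda(t)\le\Lambda(0)+\varepsilon t$. Set $(p,q)=\Lambda(t)(\xi,\zeta)$ and $d\tau=dt/\Lambda(t)$, so that $\tau\to\infty$. The terms containing $\eta(t)$ cancel. Equation (8) becomes Eq. (11) with $\sigma=0$, a time-dependent $\Lambda$, and the added error $e/2$.

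By Appendix A.3, $\mathcal R^\infty_\varepsilon$ has a fixed point at which its derivative has spectral radius below one. In a suitable norm, it is a contraction of a small closed ball around that point. By Lemma A2, each return of the perturbed system is uniformly close to $\mathcal R^\infty_\varepsilon$ when $\eta_1$ is small. A solution that meets the ball therefore returns to it forever, staying near the reference orbit.

Let $\mathcal U$ be a small open set just before the center of the ball along the orbit, scaled by $\Lambda(0)$. All solutions from $\mathcal U$ meet the ball, for every admissible $\eta(t)$ and $e(t)$. On each turn, every coordinate of $(\xi,\zeta)$ rises above $3$ and falls below $-3$. Taking $\eta_1\le\varepsilon$ ensures $\Lambda\ge1$ and proves (a).

If $\eta\equiv0$ and $e\equiv0$, then $\Lambda(t)=\Lambda(0)+\varepsilon t$, while $(\xi,\zeta)$ stays bounded and away from the origin. Thus $|z(t)|$ grows linearly. Finally, Eq. (9) gives

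$$
\frac1t\int_0^tu_1\,dt'=\frac13-\frac{q_1(t)-q_1(0)}t=\frac13-\varepsilon\zeta_1+o(1)\qquad(t\to\infty).
$$

Since $\zeta_1$ keeps passing above $3$ and below $-3$, this average has no limit. ∎

## References

1. Y. Geng, X. Chen, W. Barfuss, L. Liu, X. Wang, S. Tang, F. Fu. Exploration stabilizes learning dynamics and promotes cooperation in stochastic games. arXiv:2601.07142, 2026.
2. L. S. Shapley. Stochastic games. *Proc Natl Acad Sci USA* 39, 1953.
3. P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.
4. P. Mertikopoulos, W. H. Sandholm. Learning in games via reinforcement and regularization. *Math Oper Res* 41, 2016.
5. S. Leonardos, G. Piliouras, K. Spendlove. Exploration-exploitation in multi-agent competition: convergence with bounded rationality. *NeurIPS*, 2021.
6. S. Cen, Y. Wei, Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. *NeurIPS*, 2021.
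7. S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*, 2023.
8. T. Becker, Z. Sunberg. Flow magnetic mirror descent for continuous zero-sum Markov games. arXiv:2612.39634, 2026.
9. Y. Sato, E. Akiyama, J. D. Farmer. Chaos in learning a simple two-person game. *Proc Natl Acad Sci USA* 99, 2002.
10. G. P. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.
11. Y. Sun, T. Liu, P. R. Kumar, S. Shahrampour. Linear convergence of independent natural policy gradient in games with entropy regularization. arXiv:2405.02769, 2024.
12. M. O. Sayin, K. Zhang, D. S. Leslie, T. Başar, A. Ozdaglar. Decentralized Q-learning in zero-sum Markov games. *NeurIPS*, 2021.
13. S. Cen, Y. Chi, S. S. Du, L. Xiao. Faster last-iterate convergence of policy optimization in zero-sum Markov games. *ICLR*, 2023.
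14. C. Daskalakis, D. J. Foster, N. Golowich. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020.
15. S. Zeng, T. Doan, J. Romberg. Regularized gradient descent ascent for two-player zero-sum Markov games. *NeurIPS*, 2022.
16. I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. Optimistic policy gradient in multi-player Markov games with a single controller: convergence beyond the Minty property. *AAAI*, 2024.
17. J. van der Wal. Discounted Markov games: generalized policy iteration method. *J Optim Theory Appl* 25, 1978.
18. K. Asadi, M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.
19. W. Barfuss, J. F. Donges, J. Kurths. Deterministic limit of temporal difference reinforcement learning for stochastic games. *Phys Rev E* 99, 2019.
20. L. Glass, J. S. Pasternack. Stable oscillations in mathematical models of biological control systems. *J Math Biol* 6, 1978.
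21. J. Hofbauer, S. Sorin, Y. Viossat. Time average replicator and best-reply dynamics. *Math Oper Res* 34, 2009.
22. F. C. Hoppensteadt, E. M. Izhikevich. *Weakly Connected Neural Networks*. Springer, 1997.
23. C. Bick, P. Ashwin, A. Rodrigues. Chaos in generically coupled phase oscillator networks with nonpairwise interactions. *Chaos* 26, 2016.
24. R. Muolo, H. Nakao, C. Bick. Physical and emergent nonpairwise interactions in oscillator networks: from higher-order phase reduction to coupling design. arXiv:2609.20632, 2026.
25. M. Leshno, V. Y. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Netw* 6, 1993.
26. M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Mach Learn* 91, 2013.
27. R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stoch Process Appl* 118, 2008.
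28. N. Fenichel. Persistence and smoothness of invariant manifolds for flows. *Indiana Univ Math J* 21, 1971.
29. N. Fenichel. Asymptotic stability with rate conditions II. *Indiana Univ Math J* 26, 1977.
30. M. W. Hirsch, C. C. Pugh, M. Shub. *Invariant Manifolds*. Springer, 1977.
31. A. Katok, B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.
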